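Claude

*Autonomous unpublished manuscript*

*Article*

# When Is the Entropic Estimator Efficient? A Classification for Noise with Finite Fisher Information

**Abstract:** The entropic estimator of Golan and Gzyl uses the law of the noise as a reference measure instead of a likelihood. We determine exactly when this costs nothing in large samples. We consider linear models with a fixed number of parameters, vanishing leverage, and i.i.d. centered noise with finite Fisher information and an exponential moment. In a model with an intercept, the estimator attains the Cramér–Rao bound if and only if the noise is normal or belongs, up to scale, to a new one-parameter family of bounded laws. For balanced designs, the only further cases are the exponential tilts of these laws and the gamma laws with shape above two, suitably translated or reflected. The new densities lie within a factor $e^{1/6}$ of normalized powers of the cosine, and their efficiency gain over least squares is unbounded. The construction extends to every convex body. Among priors with smooth densities and a bounded signal support, it gives exactly those for which the entropic estimator is always the unique posterior mode.

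**Keywords:** maximum entropy on the mean; generalized entropy estimator; Cramér transform; asymptotic efficiency; characterization of distributions

## 1. Introduction

A researcher who knows the law of the noise in the model $y=X\beta+\varepsilon$ can use it to form a likelihood. Golan and Gzyl [1] use it instead as the reference measure in a maximum entropy problem. They show that the resulting Generalized Entropy (GE) estimator agrees with Bayes' rule under normal priors. They also state that it has the limiting covariance of least squares (LS), and they recommend maximum likelihood when the noise law is known and the sample is large and well behaved. We ask for which noise laws the GE estimator is already as accurate as maximum likelihood.

This paper has three objectives. First, we construct bounded noise laws for which the GE estimator attains the Cramér–Rao bound and beats LS by an arbitrarily large factor. Second, we prove the matching lower bound. For i.i.d. noise with finite Fisher information and an exponential moment, and for standard designs of fixed dimension, we list every law for which the bound is attained. Third, we find all priors with smooth densities and a bounded signal support for which the GE estimator is the unique posterior mode for all data.

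All three objectives lead to one equation. The GE estimator penalizes residuals by the Cramér transform $I$ of the noise density $f$, whereas the likelihood penalizes them by $-\ln f$. The estimator can be efficient only if

$$-\ln f(v)=c\,I(v)+bv+\text{const}\tag{1}$$

for some $c>0$ and $b\in\mathbb R$. This equation is nonlinear and nonlocal, because $I$ is itself computed from $f$. We find all its solutions.

The GE estimator extends Generalized Maximum Entropy (Golan, Judge and Miller [2]) and is a case of Maximum Entropy on the Mean (Gamboa and Gassiat [3]). Its expression through Cramér transforms is known (Le Besnerais *et al.* [4]; Vaisbourd *et al.* [5]). Mohammad-Djafari [6] compares entropic and Bayesian criteria through examples, including the gamma prior, where the two have the same algebraic form. The closest large sample result is that of Mittelhammer, Cardell and Marsh [7], who obtain the sandwich covariance for discrete priors. That an efficient M-estimator must use the score function is classical (Huber [8]; see also Duerinckx, Ley and Swan [9]). None of these works solves (1).

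Related characterizations of exponential families lead only to classical laws. Exactness of the saddlepoint approximation gives the normal, gamma and inverse Gaussian laws (Daniels [10]). Conditions on quantiles give the normal and gamma laws (Letac *et al.* [11]; Piccioni *et al.* [12]). Equation (1) has in addition a family of bounded solutions which, to our knowledge, is new.

Section 2 states the problem and Section 3 constructs the examples. Section 4 contains the classification. Section 5 compares the estimator with LS and Bayesian methods, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Problem Statement

### 2.1. Notation

Consider the model

$$y_i=x_i^t\beta+\varepsilon_i,\qquad i=1,\dots,N,\qquad \beta\in C_s\subset\mathbb R^K,$$

where $C_s$ is the closed convex hull of the support of the signal prior $Q_s$.

**Assumption 2.1.** The $\varepsilon_i$ are i.i.d. with law $Q$, mean zero and density $f$. The noise prior is their actual law, $Q_n=Q^{\otimes N}$. The set $C_s$ has non-empty interior $U_s$, and the Laplace transforms of $Q_s$ and $Q$ are finite near the origin.

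For a probability $\mu$ on $\mathbb R^d$, put

$$\Lambda_\mu(t)=\ln\int e^{\langle t,z\rangle}d\mu(z),\qquad I_\mu(z)=\Lambda_\mu^*(z)=\sup_t\{\langle t,z\rangle-\Lambda_\mu(t)\}.$$

We write $\Lambda_s,I_s$ when $\mu=Q_s$, and $\Lambda,I$ when $\mu=Q$. We denote by $U$ the interior of the convex hull of the support of $Q$, and we set $\psi=I'$ on $U$.

We use the following standard facts [13, Chapters 5 and 9]. Suppose $\mu$ is not carried by a hyperplane and $\Lambda_\mu$ is finite near $0$.

- $I_\mu$ is convex, lower semicontinuous, non-negative and coercive. It vanishes only at the mean of $\mu$.
- $I_\mu$ is finite and $C^1$ on the interior of the convex hull of the support. If $\mu$ has a density, $I_\mu=+\infty$ everywhere else.
- If $\{\Lambda_\mu<\infty\}$ is open, then $\nabla\Lambda_\mu$ maps it diffeomorphically onto that interior, with inverse $\nabla I_\mu$.

In particular, $\psi(v)$ has the sign of $v$.

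### 2.2. The Estimator

The GE estimator is

$$\beta_N^*\in\arg\min_z\Big\{I_s(z)+\sum_{i=1}^N I(y_i-x_i^tz)\Big\}.\tag{2}$$

A minimizer exists whenever the criterion is finite somewhere. If there are several, we take any measurable selection.

**Comment.** In [1], one minimizes $\Sigma(\lambda)=\Lambda_s(-X^t\lambda)+\sum_i\Lambda(-\lambda_i)+\langle\lambda,y\rangle$ and sets $\beta^*=\nabla\Lambda_s(-X^t\lambda^*)$. By Fenchel's inequality, the criterion in (2) is at least $-\Sigma(\lambda^*)$. When $\lambda^*$ is an interior minimum, equality holds exactly at $z=\beta^*$. The two definitions therefore agree.

## 3. Examples

Throughout this section, $\alpha>1$ and $c=1-1/\alpha$.

### 3.1. Normal and Gamma Laws

A normal law satisfies (1) with $c$ replaced by $1$ and with $b=0$. The gamma density $f(v)\propto(v-a)^{\alpha-1}e^{-\tau v}$ on $(a,\infty)$ has $I(v)=\tau v-\alpha\ln(v-a)+\text{const}$, so it satisfies (1) with $b=\tau/\alpha$.

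Tilting a density by $e^{-\tau v}$ adds $\tau v+\text{const}$ to both $-\ln f$ and $I$. It therefore preserves (1) and increases $b$ by $\tau/\alpha$.

### 3.2. Bounded Supports

**Theorem 3.1.** *Let $V\subset\mathbb R^d$ be non-empty, bounded, open and convex. There is exactly one probability $\mu=Q_{\alpha,V}$ whose density $f_{\alpha,V}$ is positive on $V$, vanishes elsewhere, and satisfies*

$$f_{\alpha,V}\propto e^{-cI_\mu}.\tag{3}$$

For $u:\mathbb R^d\to(-\infty,\infty]$, define

$$L_u(t)=\ln\int e^{\langle t,z\rangle-cu(z)}dz,\qquad Tu=L_u^*.$$

We call $u$ a *fixed point on $V$* if $u=Tu$, $u$ is finite on the open convex set $V$, and $u=+\infty$ elsewhere. The definition gives, for every constant $M$,

$$u_1\le u_2+M\quad\Longrightarrow\quad Tu_1\le Tu_2+cM.\tag{4}$$

Since $1+c\alpha=\alpha$, it also gives two further facts. If $Tu=u+k$, then $u+\alpha k$ is a fixed point. If $u$ is a fixed point on $V$, then

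$$z\mapsto u\big((z-z_0)/r\big)-\alpha d\ln r\tag{5}$$

is a fixed point on $z_0+rV$.

**Lemma 3.1.** *Let $u_1,u_2$ be fixed points on $V_1\supset V_2$. If $u_1-u_2$ is bounded above on $V_2$, or if $V_2$ is bounded, then $u_1\le u_2$.*

**Proof.** If $M=\sup_{V_2}(u_1-u_2)$ is finite, (4) gives $M\le cM$, so $M\le0$.

If $V_2$ is bounded, we shrink it, as is customary for elliptic equations with boundary blow-up. Translate so that $0\in V_2$, and apply (5) to $u_2$ with $z_0=0$ and $r<1$. The resulting function is bounded below, by convexity. The function $u_1$ is bounded on $rV_2$, whose closure is a compact subset of $V_1$. The first case now applies, and we let $r\uparrow1$. ∎

**Proof of Theorem 3.1.** If $u$ is a fixed point on $V$, the density $e^{-cu}/Z$ has Cramér transform $u+\ln Z$, so it satisfies (3). Conversely, if $\mu$ has density $Ae^{-cI_\mu}$, then $TI_\mu=I_\mu+\ln A$, so $I_\mu+\alpha\ln A$ is a fixed point. Uniqueness thus follows from Lemma 3.1.

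For existence, let $u_0=-\alpha\ln|V|$ on $V$ and $u_0=+\infty$ elsewhere, and set $u_{k+1}=Tu_k$. Up to a constant, each $u_{k+1}$ is the Cramér transform of a density that is positive exactly on $V$. It is therefore finite exactly on $V$. On that set, $u_1\ge-L_{u_0}(0)=u_0$. By (4), the sequence increases to a limit $u$.

Let $\omega$ be the volume of the unit ball. Jensen's inequality on the ball $B(z,r)$ gives

$$u_{k+1}(z)\le c\sup_{B(z,r)}u_k-\ln(\omega r^d).$$

If $B(z,\delta)\subset V$, iterate this bound with radii $r_j=2^{-j-1}\delta$ to obtain

$$u_k(z)\le-c^k\alpha\ln|V|-\sum_{j=0}^{k-1}c^j\ln(\omega r_j^d).$$

The right side is bounded in $k$, so $u$ is finite on $V$. By dominated convergence $L_{u_k}\downarrow L_u$, and hence $Tu=\sup_kTu_k=u$. ∎

**Comment.** By uniqueness, $Q_{\alpha,V}$ is equivariant under invertible affine maps. On an interval it is therefore symmetric, and $\alpha$ is its only shape parameter. The first iterate $u_1$ is, up to a constant, the entropic barrier of Bubeck and Eldan [14].

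### 3.3. An Almost Closed Form

**Proposition 3.1.** *Let $V=(-\pi/2,\pi/2)$, and let $g_\alpha$ be the density on $V$ proportional to $\cos^{\alpha-1}v$. For every $\alpha>1$,*

$$e^{-1/6}g_\alpha\le f_{\alpha,V}\le e^{1/6}g_\alpha.\tag{6}$$

*The Fisher information $J_\alpha$ of $f_{\alpha,V}$ is finite if and only if $\alpha>2$. If $\sigma_\alpha^2$ denotes the variance, then $\sigma_\alpha^2J_\alpha\to\infty$ as $\alpha\downarrow2$.*

The proof is in Appendix 2.

**Comment.** The map $T$ is a discounted version of one step in Aldous's maximal entropy martingale problem. The same logarithm of a cosine, up to an affine change of variable, appears in the continuous time solution of that problem (Backhoff-Veraguas and Beiglböck [15]).

## 4. Main Results

### 4.1. Large Sample Properties

**Assumption 4.1.** The dimension $K$, the prior $Q_s$ and the vector $\beta\in U_s$ are fixed. The rows $x_i$ are non-random and may depend on $N$. They satisfy $\max_i|x_i|=o(\sqrt N)$ and $W_N=X^tX/N\to W$, with $W$ positive definite. The density $f$ is absolutely continuous, and its score $S=-f'/f$ satisfies $J=E[S^2]<\infty$.

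Expectations of $S$ and $\psi$ are taken under $Q$. Put $A_N=N^{-1/2}\sum_ix_i$, and call the design *balanced* if $A_N\to0$. A design whose columns sum to zero is balanced. A design with an intercept is not.

Call the estimator *efficient* if

$$h_N:=\sqrt N(\beta_N^*-\beta)\xrightarrow{D}N(0,J^{-1}W^{-1}).$$

This is the Cramér–Rao bound, which no regular estimator can improve [16, Chapter 8].

The expansion in the next proposition is the usual one for M-estimators [7,8]. We also need its converse, so that the classification requires no assumption on $\psi$.

**Proposition 4.1.** *Under Assumptions 2.1 and 4.1, $h_N$ is bounded in probability if and only if $E[\psi^2]<\infty$, $\kappa:=E[\psi S]>0$ and $E[\psi]A_N$ is bounded. In that case,*

$$h_N-\frac{E[\psi]}{\kappa}W^{-1}A_N\xrightarrow{D}N\Big(0,\frac{\operatorname{Var}\psi}{\kappa^2}W^{-1}\Big).\tag{7}$$

### 4.2. The Solutions of the Efficiency Equation

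**Proposition 4.2.** *Let $Q$ have a density $f$ and a Laplace transform that is finite near $0$. Suppose that (1) holds on $U$ with $c>0$. Then exactly one of the following holds, where $\alpha=1/(1-c)$ when $c<1$:*

*(a) $c=1$, $b=0$ and $Q$ is normal;*

*(b) $c<1$, $U$ is bounded and $f(v)\propto e^{-\alpha bv}f_{\alpha,U}(v)$;*

*(c) $c<1$, $b\ne0$, $U$ is a half-line with endpoint $a$, and $f(v)\propto|v-a|^{\alpha-1}e^{-\alpha bv}$ on $U$.*

By Section 3, all of these laws do solve (1). Propositions 4.1 and 4.2 are proved in Appendix 1.

### 4.3. The Classification

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold.*

*(a) If the design is not balanced, the GE estimator is efficient if and only if $Q$ is normal or $Q=Q_{\alpha,(-r,r)}$ for some $\alpha>2$ and $r>0$.*

*(b) If the design is balanced, it is efficient if and only if $Q$ is, up to translation and reflection, a normal law, a gamma law with shape $\alpha>2$, or an exponential tilt (possibly trivial) of some $Q_{\alpha,(-r,r)}$ with $\alpha>2$.*

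*(c) In every other case,*

$$\limsup_{N\to\infty}\,N\,E\big[(\beta_N^*-\beta)^tW(\beta_N^*-\beta)\big]>K/J.$$

**Proof.** By Proposition 4.1, efficiency is equivalent to the four conditions

$$E[\psi^2]<\infty,\qquad\kappa>0,\qquad\kappa^2=J\operatorname{Var}\psi,\qquad E[\psi]A_N\to0.$$

Since $E[S]=0$, the Cauchy–Schwarz inequality gives $\kappa^2\le J\operatorname{Var}\psi$. By its equality case, the four conditions hold if and only if

$$S=c\psi+b\quad Q\text{-a.s.},\qquad c>0,\qquad bA_N\to0,\tag{8}$$

where necessarily $b=-cE[\psi]$.

Integrating (8) gives (1) on each component of the open set $\{f>0\}\subset U$. No component can have an endpoint in $U$: since $I$ is finite there, continuity would make $f$ positive at that endpoint. Hence (1) holds on all of $U$. Conversely, (1) implies $S=c\psi+b$.

Now apply Proposition 4.2. In its cases (b) and (c), $J<\infty$ is equivalent to $\alpha>2$. For (b) this follows from Proposition 3.1, because tilting on a bounded interval does not affect the finiteness of $J$. For (c) it is a direct calculation. If the design is balanced, $b$ is unrestricted. Otherwise $b=0$, which excludes the gamma laws and the non-trivial tilts, and the zero mean makes $U$ symmetric. This proves (a) and (b).

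For (c), the limit superior is infinite if $h_N$ is not bounded in probability. If $h_N$ is bounded but not efficient, (7) gives a subsequence converging to some $N(\nu,\gamma W^{-1})$ with $\gamma\ge1/J$ and $(\nu,\gamma)\ne(0,1/J)$. By Fatou's lemma, the limit superior is at least $\nu^tW\nu+K\gamma>K/J$. ∎

**Comment.** Among the priors worked out in [1], the Laplace law is never efficient as a noise law. A centered gamma law with shape above two is efficient exactly for balanced designs. The uniform and discrete laws fall outside Assumption 4.1.

## 5. Method Comparison

### 5.1. The Least Squares Method

The LS estimator has limiting covariance $\sigma^2W^{-1}$, where $\sigma^2$ is the noise variance. Theorem 4.1 and Proposition 3.1 give the following.

**Corollary 5.1.** *Let Assumptions 2.1 and 4.1 hold with $Q=Q_{\alpha,(-r,r)}$ and $\alpha>2$. The limiting covariance of LS is $\sigma_\alpha^2J_\alpha$ times that of the GE estimator. This factor tends to infinity as $\alpha\downarrow2$, and no regular estimator achieves a larger one.*

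**Comment.** Proposition 4.2 of [1] states the covariance $\sigma^2W^{-1}$ for the GE estimator. Its argument concerns a version with $K$ moment constraints, and is transferred to (2) through Lemma 4.3 of [1], which places $\lambda^*$ in the column space of $X$. That transfer fails in general. The residuals are $\Lambda'(-\lambda_i^*)$, so in the location model it would make all residuals equal. Under our assumptions, the limit for (2) is (7).

### 5.2. The Bayesian Method

Under normal priors the GE estimator is the posterior mean, which is also the posterior mode. Golan and Gzyl attribute this to normality and to the absence of binding constraints [1, Section 5.2.1]. For the mode, neither is necessary.

Call $(X,y)$ *feasible* if the criterion in (2) is finite somewhere. A *posterior mode* is a maximizer of $f_s(z)\prod_if(y_i-x_i^tz)$, where $f_s$ is the density of $Q_s$.

**Theorem 5.1.** *Let Assumption 2.1 hold with $C_s$ bounded. Suppose that $Q_s$ and $Q$ have densities that are positive and $C^1$ on $U_s$ and $U$, respectively, and zero elsewhere. The following are equivalent:*

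*(i) for every $N$ and every feasible $(X,y)$, the GE estimator is the unique posterior mode;*

*(ii) $Q_s=Q_{\alpha,U_s}$ and $Q=Q_{\alpha,(-r,r)}$ for some $r>0$ and a common $\alpha>1$.*

**Proof.** Under (ii), minus the log posterior is $c$ times the criterion in (2), plus a constant. The criterion is strictly convex on its domain because $I_s$ is. This gives (i).

Assume (i) and take $N=1$. For $z\in U_s$ and $v\in U\setminus\{0\}$, choose $x=\nabla I_s(z)/\psi(v)$ and $y=x^tz+v$. The gradient of the criterion vanishes at $z$, so $\beta^*=z$. Since $z$ is also the posterior mode,

$$-\nabla\ln f_s(z)=\frac{S(v)}{\psi(v)}\nabla I_s(z).$$

Taking $z$ different from the mean of $Q_s$ shows that $S/\psi$ is a constant $c$. Therefore $f_s=Ae^{-cI_s}$ on $U_s$ and $f\propto e^{-cI}$ on $U$. The minimizer of the criterion is the unique maximizer of the posterior, so $c>0$.

Suppose $c\ge1$. By Fenchel's inequality, every tilted density then satisfies

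$$e^{\langle t,z\rangle-\Lambda_s(t)}f_s(z)\le Ae^{(1-c)I_s(z)}\le A,\qquad z\in U_s.$$

But as $t\to\infty$ along a ray, these densities concentrate on slices of the bounded set $U_s$ whose volume is arbitrarily small. This contradiction gives $c<1$. Theorem 3.1 now identifies $Q_s$, and Proposition 4.2 with $b=0$ identifies $Q$. ∎

## 6. Conclusions

Under Assumptions 2.1 and 4.1, we have found every noise law for which the entropic estimator attains the Cramér–Rao bound. With an intercept, these are the normal laws and one family of bounded laws. Balanced designs add the tilts of that family and the gamma laws with shape above two. For every other law, using the noise distribution as a reference measure has a strictly positive first order cost.

The classification concerns scalar i.i.d. noise whose prior is its actual law. We have not treated deliberately misspecified noise priors or noise with infinite Fisher information.

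## Appendix 1: Proofs

**Proof of Proposition 4.1.** Put $a_i=x_i/\sqrt N$, extend $\psi$ by zero outside $U$, and define

$$G_N(h)=\sum_ia_i\,\psi(\varepsilon_i-a_i^th),\qquad h\in\mathbb R^K.$$

We use two classical consequences of Assumption 4.1 ([16, Chapters 6 and 7]; [17, Chapter VI]). First, $\theta\mapsto\sqrt{f(\cdot+\theta)}$ is differentiable in $L_2$ at $0$, with derivative $-S\sqrt f/2$. Second, for fixed $h$, the law of $(\varepsilon_i-a_i^th)_{i\le N}$ is contiguous to the law of $(\varepsilon_i)_{i\le N}$.

In particular, all the $\varepsilon_i-a_i^th$ lie in $U$ with probability tending to one. On that event the criterion in (2), as a function of $h=\sqrt N(z-\beta)$, has gradient $N^{-1/2}\nabla I_s(\beta+h/\sqrt N)-G_N(h)$. It is convex and minimized at $h_N$. Thus, for each fixed $h$, with probability tending to one,

$$\langle G_N(h)+o(1),\,h_N-h\rangle\ge0.\tag{A1}$$

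*Step 1. If $E[\psi^2]<\infty$, then for each fixed $h$,*

$$G_N(h)=G_N(0)-\kappa Wh+o_P(1).\tag{A2}$$

Given $\eta>0$, choose a function $\psi_0$, equal to a constant plus a smooth compactly supported function, with $E[\psi-\psi_0]=0$ and $E[(\psi-\psi_0)^2]\le\eta$. By Taylor's formula and the law of large numbers, the contribution of $\psi_0$ to $G_N(h)-G_N(0)$ tends in probability to $-E[\psi_0']Wh$. Moreover, $E[\psi_0']=E[\psi_0S]$ is within $\sqrt{\eta J}$ of $\kappa$.

Let $R_N(h)$ be the contribution of $\psi-\psi_0$ to $G_N(h)$. Then $E|R_N(0)|^2\le\eta\operatorname{tr}W_N$. Since $R_N(h)$ is the same statistic evaluated at the shifted noise, contiguity gives

$$\lim_{\eta\to0}\limsup_NP(|R_N(h)|>\delta)=0\qquad\text{for every }\delta>0.$$

This proves (A2). As $\psi$ is non-decreasing on $U$, (A2) also shows that $\kappa\ge0$.

*Step 2. The proposition holds when $E[\psi^2]<\infty$.* By Lindeberg's theorem,

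$$G_N(0)-E[\psi]A_N\xrightarrow{D}N\big(0,(\operatorname{Var}\psi)W\big),\tag{A3}$$

and $\operatorname{Var}\psi>0$ because $\psi(\varepsilon_1)$ takes both signs. Let $e_1,\dots,e_K$ be the coordinate vectors and let $\rho>0$ be arbitrary.

Suppose $h_N=O_P(1)$. Taking $h=\pm\rho e_j$ in (A1) and (A2) gives

$$\big(\rho/\sqrt K-|h_N|\big)\,|G_N(0)|\le O_P(1).$$

Since $\rho$ is arbitrary, $G_N(0)=O_P(1)$. By (A3), $E[\psi]A_N$ is bounded.

Conversely, suppose $\kappa>0$ and $E[\psi]A_N$ is bounded, so that $G_N(0)=O_P(1)$. Taking $h=\pm\rho W^{-1}e_j$ gives

$$\big(\kappa\rho/\sqrt K-|G_N(0)|-1\big)\,|h_N|\le O_P(1),$$

and so $h_N=O_P(1)$.

In either situation the pair $(G_N(0),h_N)$ is tight. Any weak limit point $(G,h_\infty)$ satisfies $\langle G-\kappa Wh,h_\infty-h\rangle\ge0$ almost surely for all rational $h$, and hence for all $h$. Letting $h\to h_\infty$ from each direction (Minty's device) gives $G=\kappa Wh_\infty$. The vector $G$ is non-degenerate by (A3), so $\kappa>0$. Therefore $h_N=\kappa^{-1}W^{-1}G_N(0)+o_P(1)$, which gives (7).

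*Step 3. If $E[\psi^2]=\infty$, then $h_N$ is not bounded in probability.* Suppose otherwise. Put $\delta=1/(8K)$ and choose $R>0$ with $P(|h_N|>R)\le\delta$ for all $N$. Let $h$ range over the $2K$ vectors $\pm4R\sqrt K\,e_j$.

For a large level $M$, define

$$B=\{|\psi|>M\},\qquad\psi_1=\psi1_B+E[\psi1_{B^c}],\qquad Z_N(h)=\sum_ia_i\psi_1(\varepsilon_i-a_i^th).$$

The function $\psi-\psi_1$ is bounded and centered, so $G_N(0)-Z_N(0)=O_P(1)$.

Let $\chi$ be the characteristic function of $\psi_1(\varepsilon_1)$. This variable has infinite second moment, so Fatou's lemma gives $(1-|\chi(\theta)|^2)/\theta^2\to\infty$ as $\theta\to0$. Hence $\prod_i\chi(a_i^tt)\to0$ for every $t\neq0$. Integrating against the standard normal density gives $E[e^{-|Z_N(0)|^2/2}]\to0$, so $|Z_N(0)|\to\infty$ in probability.

By contiguity, $G_N(h)-Z_N(h)=O_P(1)$ and $|Z_N(h)|\to\infty$ in probability as well. Put $D_N(h)=Z_N(h)/|Z_N(h)|$. Dividing (A1) by $|Z_N(h)|$ yields

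$$\limsup_NP\big(\langle D_N(h),h\rangle>2R\big)\le\delta.\tag{A4}$$

Next we compare the laws of $Z_N(h)$ and $Z_N(0)$. The variable $\psi_1(\varepsilon_1-\theta)$ is a function of $\varepsilon_1-\theta$ with $B^c$ collapsed to a point. By differentiability in $L_2$, the squared Hellinger distance between the collapsed laws at $\theta$ and at $0$ is $\theta^2(j_M+o(1))$, where

$$4j_M=E[S^21_B]+E[S1_B]^2/Q(B^c)\to0\qquad\text{as }M\to\infty.$$

The squared Hellinger distance is subadditive over independent coordinates, and the Hellinger distance bounds the total variation distance. The laws of $Z_N(h)$ and $Z_N(0)$ are therefore at total variation distance at most $(j_Mh^tWh)^{1/2}+o(1)$. Choose $M$ so that $(j_Mh^tWh)^{1/2}\le\delta$ for all $2K$ vectors $h$.

Then (A4) holds with $D_N(0)$ in place of $D_N(h)$ and $2\delta$ in place of $\delta$. With probability at least $1/2-o(1)$, every coordinate of the unit vector $D_N(0)$ is thus at most $1/(2\sqrt K)$ in absolute value. This is impossible. ∎

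**Proof of Proposition 4.2.** Put $\phi=-\ln f$ on $U$ and $\phi=+\infty$ elsewhere. By (1), $\phi$ is convex and lower semicontinuous. For such a function, $e^{tv-\phi(v)}$ is integrable exactly when $t$ is interior to the domain of $\phi^*$. Thus $\Theta=\{\Lambda<\infty\}$ is an open interval, and $\psi$ maps $U$ diffeomorphically onto it. Since $\phi^*(t)=c\Lambda((t-b)/c)+\text{const}$,

$$\Theta=c\,\Theta+b.\tag{A5}$$

Let $P_m$ be the exponential tilt of $Q$ with mean $m\in U$, and put $w=I-\phi$ on $U$. The law $P_m$ is log-concave, its variance is $1/I''(m)$, and its density at $m$ is $e^{w(m)}$. A log-concave density on the line with mean zero and variance one has a value between $1/8$ and $1$ at zero [18, Lemma 5.5]. Hence

$$e^{2w}\le I''\le64\,e^{2w}\qquad\text{on }U.\tag{A6}$$

*Case 1: $c\ge1$ and $(c,b)\ne(1,0)$.* If $c>1$, (A5) shows that $\Theta$ is unbounded, and after a reflection it is unbounded above. If $c=1$, then $\Theta=\mathbb R$, and after a reflection $b>0$. In both situations $\psi\to\infty$ at the right end of $U$, and $w'=(1-c)\psi-b$ stays below a negative constant near that end. So $e^{2w}$ is integrable there, and (A6) makes $\psi$ bounded above. This contradiction excludes the case.

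*Case 2: $c=1$ and $b=0$.* Now $w$ is constant, so $H=I''$ lies between two positive constants. Since $I\to\infty$ at any finite endpoint of $U$, we have $U=\mathbb R$. The density of $P_m$ is

$$e^w\exp\{-I(v)+I(m)+\psi(m)(v-m)\}\le e^w\exp\{-e^{2w}(v-m)^2/2\}.$$

Write $E_m$ for expectation under $P_m$. Integration by parts gives

$$E_m[(\psi(v)-\psi(m))(v-m)]=1,\qquad E_m[(\psi(v)-\psi(m))^2]=E_m[H].$$

By Cauchy–Schwarz, $H(m)\le E_m[H]$.

We now use the logarithmic test function familiar from recurrence criteria for random walks. Let $\ell(v)=\ln(1+v^2)$. Then $\ell''(m)\sim-2/m^2$ as $|m|\to\infty$. For $\xi$ between $m$ and $v$,

$$|\ell'''(\xi)|\le C(1+|\xi|)^{-3}\le C(1+|v-m|)^3(1+|m|)^{-3}.$$

Taylor's formula and the Gaussian bound on the density give an $R$ such that

$$E_m[\ell]-\ell(m)=\frac{\ell''(m)}{2H(m)}+O(|m|^{-3})<0\qquad\text{for }|m|>R.$$

For $\eta>0$, the function $H-\eta\ell$ attains its maximum at some $m$. At that point $\eta(E_m[\ell]-\ell(m))\ge E_m[H]-H(m)\ge0$, so $|m|\le R$. Letting $\eta\downarrow0$ shows that $H$ attains its supremum at some $m_0\in[-R,R]$. Since $H(m_0)\le E_{m_0}[H]$ and $P_{m_0}$ has full support, $H$ is constant. Thus $Q$ is normal.

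*Case 3: $c<1$.* Put $\tau=\alpha b$ and $u=\alpha w$ on $U$, with $u=+\infty$ elsewhere. By (1), there is a constant $k$ such that

$$u=I-\tau v-k,\qquad\phi=cu+\tau v+k.$$

Then $L_u(t)=\Lambda(t+\tau)+k$, so $u$ is a fixed point on $U$. If $U$ is bounded, Lemma 3.1 identifies $u$ and gives (b).

Otherwise, after a reflection, $\sup U=\infty$. By Lemma 3.1 we may compare $u$ with the rescaled copies (5) of the fixed point on $(-1,1)$. This gives

$$u(v)\le C-\alpha\ln r\qquad\text{whenever }(v-r,v+r)\subset U.$$

Since $u$ is finite, $U\ne\mathbb R$. So $U=(a,\infty)$ and $u(v)\to-\infty$ as $v\to\infty$. By convexity, $u'<0$. The range of $u'$ is $\Theta-\tau$, which by (A5) is invariant under multiplication by $c$. Hence $u'(v)\to0$ as $v\to\infty$.

Multiply (A6) by $-2u'$ and integrate over $(v,\infty)$ to get

$$\alpha e^{2u/\alpha}\le(u')^2\le64\,\alpha e^{2u/\alpha}.$$

The derivative of $e^{-u/\alpha}$ therefore lies between $\alpha^{-1/2}$ and $8\alpha^{-1/2}$. Also, $e^{-u/\alpha}\to0$ at $a$, because $I\to\infty$ there. It follows that $u$ differs by a bounded function from $q(v)=-\alpha\ln(v-a)$.

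Finally, $L_q(t)=at-\alpha\ln(-t)+\ln\Gamma(\alpha)$ for $t<0$, and $L_q(t)=\infty$ otherwise. Thus $Tq=q+\text{const}$, so $q$ plus a suitable constant is a fixed point on $U$. Lemma 3.1, applied in both directions, shows that it equals $u$. Hence $f\propto(v-a)^{\alpha-1}e^{-\tau v}$, and integrability requires $\tau>0$. This is (c). ∎

## Appendix 2: Bounded Noise — Derivation of the Cosine Bounds

**Proof of Proposition 3.1.** Let $p(v)=-\alpha\ln\cos v$ on $V$, with $p=+\infty$ elsewhere. Then $e^{-cp}=\cos^{\alpha-1}$ on $V$, and

$$p^*(t)=t\arctan(t/\alpha)-\frac\alpha2\ln(1+t^2/\alpha^2).$$

Put $\zeta=(\alpha+it)/2$. Cauchy's beta integral [19, Equation 5.12.5] gives

$$e^{L_p(t)}=\frac{\pi\,\Gamma(\alpha)}{2^{\alpha-1}\,|\Gamma(\zeta+\tfrac12)|^2}.$$

Stirling's formula with integral remainder [20, Chapter 5, Section 2.5] states that, for $\operatorname{Re}\zeta>0$,

$$\ln\Gamma(\zeta)=(\zeta-\tfrac12)\ln\zeta-\zeta+\tfrac12\ln2\pi-\frac1\pi\int_0^\infty\frac{\zeta}{\zeta^2+s^2}\ln(1-e^{-2\pi s})\,ds.$$

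Apply it at $\zeta$ and at $2\zeta$. The duplication formula then gives

$$\ln\Gamma(\zeta+\tfrac12)=\zeta\ln\zeta-\zeta+\tfrac12\ln2\pi-\frac1\pi\int_0^\infty\frac{\zeta}{\zeta^2+s^2}\ln(1+e^{-2\pi s})\,ds.$$

Here $-2\operatorname{Re}(\zeta\ln\zeta-\zeta)=p^*(t)+\text{const}$. For the remainder we use

$$0\le\operatorname{Re}\frac{\zeta}{\zeta^2+s^2}=\frac12\operatorname{Re}\Big(\frac1{\zeta+is}+\frac1{\zeta-is}\Big)\le\frac2\alpha,\qquad\int_0^\infty\ln(1+e^{-2\pi s})\,ds=\frac\pi{24}.$$

Consequently, there is a constant $k$ such that

$$p^*+k\le L_p\le p^*+k+\frac1{6\alpha}.$$

Take conjugates and set $\tilde p=p-\alpha k$. This gives $\tilde p-1/(6\alpha)\le T\tilde p\le\tilde p$. By (4),

$$0\le T^n\tilde p-T^{n+1}\tilde p\le\frac{c^n}{6\alpha}\qquad\text{on }V.$$

Since $\sum_{n\ge0}c^n=\alpha$, the iterates converge uniformly on $V$ to a function $u$ with $\tilde p-1/6\le u\le\tilde p$. By (4), $u$ is a fixed point, and by Lemma 3.1 it is the one that defines $f_{\alpha,V}$. The oscillation of $\ln(f_{\alpha,V}/g_\alpha)$ is therefore at most $c/6$. This continuous function vanishes somewhere, because both densities integrate to one. This proves (6).

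The density $f_{\alpha,V}$ is $C^1$ on $V$, is unimodal, and tends to zero at the endpoints, so it is absolutely continuous. Put $\phi=-\ln f_{\alpha,V}$ and $\delta=\pi/2-|v|$. For $v\ge0$, symmetry, convexity and (6) give

$$0\le\phi'(v)\le\frac{\phi(v+\delta/2)-\phi(v)}{\delta/2}=O(1/\delta).$$

Since $f_{\alpha,V}=O(\delta^{\alpha-1})$, it follows that $J_\alpha<\infty$ for $\alpha>2$.

Conversely, apply Hardy's inequality to $\sqrt{f_{\alpha,V}}$ on each half of $V$:

$$J_\alpha\ge\int_V\frac{f_{\alpha,V}}{\delta^2}\,dv\ge e^{-1/6}\int_V\frac{g_\alpha}{\delta^2}\,dv.$$

The last integral is infinite for $\alpha\le2$, and by Fatou's lemma it tends to infinity as $\alpha\downarrow2$. By (6), $\sigma_\alpha^2$ stays bounded away from zero in that limit. Hence $\sigma_\alpha^2J_\alpha\to\infty$. ∎
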